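# UNIVERSAL PORTFOLIOS FOR WEALTH-DEPENDENT TARGET CLASSES

Claude

*Autonomous unpublished manuscript*

Cross and Barron showed that, given regular prices and frequent trading, the best in hindsight member of a linear $d$-parameter class of trading rules can be tracked over $T$ periods to within a factor of order $T^{d/2}$. We determine what becomes of this result when each rule may also react to its own wealth. Suppose the rules are Lipschitz in a bounded parameter and Hölder of exponent $\alpha$ in log wealth, the horizon is known, and there are $n$ trades per period with returns of size at most $n^{-1/2}$. For $1/2<\alpha\le1$ and $n$ sufficiently large, the best possible factor, in the worst case over such classes, has exact order $T^{\alpha d/(2\alpha-1)}$. Lipschitz feedback thus doubles the exponent. For $\alpha\le1/2$ the factor is at least exponential in $T$ for every large $n$. The lower bounds hold for a long-only class on one stock that is affine in the parameter. On that class the usual wealth-weighted average can lose an exponential factor whatever its prior, and the upper bound uses a different portfolio.

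KEY WORDS: universal portfolios, minimax regret, portfolio insurance, feedback strategies, chaining

## 1. INTRODUCTION

Consider an investor who is told the whole future of a market, on condition that she commit to one rule from a given family. Let the family be one of portfolio insurance rules, which buy stock as their wealth rises above a floor and sell as it falls back. Two nearly identical rules may then have very different fates. A slight lead produces a larger position, which can produce a larger lead, and the informed investor can exploit differences in the parameter that are exponentially small. Can an uninformed investor still keep pace with her?

For rules that ignore their own wealth the answer is well known. Cover (1991) tracked the best constant rebalanced portfolio by spreading capital over all of them. Jamshidian (1992) did so in continuous time, and Cover and Ordentlich (1996) allowed finitely many states of side information. Cross and Barron (2003) treated general rules $\mathbf b(\theta,s)$, with a $d$-dimensional parameter $\theta$ and arbitrary side information $s$. Their portfolio is the wealth-weighted average of the rules under a prior $\pi$, and after $N$ trades it is worth

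$$\widehat W_N^\pi=\int W_N(\theta)\,d\pi(\theta).\tag{1.1}$$

For Lipschitz classes and bounded wealth relatives, they bound the ratio of $\max_\theta W_N(\theta)$ to (1.1) by $O(N^d)$. For linear classes traded frequently over $T$ periods, they obtain $O(T^{d/2})$ under regularity conditions on prices.

Cross and Barron name past wealth information as something a rule might use. However, their state $s$ is shared by all the rules, so it cannot be the wealth of the rule that reads it. This leaves out constant proportion portfolio insurance (Black and Perold 1992) and most of the optimal rules of Merton (1971). Our aim is to find how far the theory extends to rules $\mathbf b(\theta,w,s)$, where $w$ is the rule's own current wealth.

Let the rules be Lipschitz in $\theta\in[0,1]^d$ and Hölder of exponent $\alpha$ in $\log w$. Take $n$ trades per period, with returns of size at most $n^{-1/2}$. We first show that (1.1) can fail exponentially for every prior, even when $\alpha=1$. We then show that for $1/2<\alpha\le1$, a known horizon $T\ge1$, and sufficiently large $n$, the best ratio that can be guaranteed for all such classes has exact order

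$$T^{\alpha d/(2\alpha-1)}.\tag{1.2}$$

Finally, for $\alpha<1$ and large fixed $n$, the unavoidable long-run loss of growth rate has exact order $n^{(1-2\alpha)/(2-2\alpha)}$. Frequent trading therefore restores universality if and only if $\alpha>1/2$.

A heuristic explains (1.2). In a fair market the wealth gap $z$ between two rules at parameter distance $\delta$ is a martingale, with volatility of order at most $\delta+|z|^\alpha$. The time needed to separate them is of order

$$\int_0^1\frac{dz}{(\delta+z^\alpha)^2}\asymp\delta^{-(2\alpha-1)/\alpha}.$$

Setting this equal to $T$ leaves $\delta^{-d}$ groups of rules that must be funded separately. Faster separation does occur on some paths, but only on paths unlikely enough that an investor can insure against them cheaply.

Several earlier ideas enter the proofs. The threshold $1/2$ is that of Yamada and Watanabe (1971) for uniqueness of scalar stochastic differential equations. Quantitative forms of their argument, such as that of Gyöngy and Rásonyi (2011), compare two processes in mean, whereas we need the maximum of a continuum of wealths on every path. Our portfolio applies exponential weights on a tree, as in the chaining algorithms of Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). The lower bounds start from the averaging argument of Shtarkov (1987), used for portfolios by Ordentlich and Cover (1998).

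Without feedback our upper bound improves the $O(N^d)$ of Cross and Barron to $O(N^{d/2})$ for a known horizon. That special case is the portfolio counterpart of a log loss bound of Cesa-Bianchi and Lugosi (2001). Wu et al. (2022) found the exponent $d$ for Lipschitz classes under log loss when probabilities may approach zero. Here it arises with arbitrarily small returns and affine classes.

Other extensions of (1.1) do not cover wealth feedback. Akcoglu, Drineas, and Kao (2004) require the derivative of the portfolio in $\theta$ to grow at most linearly in time, and feedback can make it grow exponentially. The classes of Cuchiero, Schachermayer, and Wong (2019) and Bhatt, Ryu, and Kim (2022) read information common to all rules. Bhatia and Sridharan (2020) bound regret against policies with their own state in terms of general complexity and stability measures. We know of no earlier sharp rate for wealth-dependent classes.

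## 2. PRELIMINARIES

### 2.1. Wealth-Dependent Target Classes

There are $m$ stocks and cash. The vector $\mathbf r_i\in\mathbf R^m$ holds the stock returns over trade $i$. A portfolio $\mathbf b$ lists the proportions held in stock and multiplies wealth by $1+\mathbf b\cdot\mathbf r_i$. A *target class* is a map $\mathbf b:\Theta\times(0,\infty)\times S\to B$, where $S$ is an arbitrary domain of side information. Rule $\theta$ has wealth

$$W_0(\theta)=1,\qquad W_i(\theta)=W_{i-1}(\theta)\bigl[1+\mathbf b(\theta,W_{i-1}(\theta),s_{i-1})\cdot\mathbf r_i\bigr],$$

and the target wealth is $W_N^*=\max_\theta W_N(\theta)$. We assume the following throughout.

*2.1.1. Feedback Conditions.*

1. $\Theta=[0,1]^d$, and $B\subset\mathbf R^m$ is compact and convex.
2. $1+\mathbf b\cdot\mathbf r_i>0$ for all $i$ and all $\mathbf b\in B$.
3. There are $L,H\ge0$ and $\alpha\in(0,1]$ such that, for all arguments,
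$$\|\mathbf b(\theta,w,s)-\mathbf b(\bar\theta,\bar w,s)\|_1\le L\|\theta-\bar\theta\|_\infty+H|\log(w/\bar w)|^\alpha.$$

These conditions make $W_i$ positive and continuous on $\Theta$. An example is the insurance rule $\min\{1,M(1-F/w)_+^\alpha\}$, with a bounded multiplier $M$ as parameter and the floor $F$ as side information.

We measure the size of a return, and the realized variance, by

$$\varepsilon_i=\frac{\|\mathbf r_i\|_\infty}{\min_{\mathbf b\in B}(1+\mathbf b\cdot\mathbf r_i)},\qquad V_N=\sum_{i=1}^N\varepsilon_i^2.$$

Then for $\mathbf b,\bar{\mathbf b}\in B$,

$$\left|\frac{1+\mathbf b\cdot\mathbf r_i}{1+\bar{\mathbf b}\cdot\mathbf r_i}-1\right|\le\varepsilon_i\|\mathbf b-\bar{\mathbf b}\|_1.\tag{2.1}$$

For one stock and $B=[0,1]$, the inequality $\varepsilon_i\le\varepsilon$ says that $1+r_i$ lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$.

DEFINITION 2.1. A *strategy* chooses its $i$th portfolio in $\mathbf R^m$ from $\mathbf r_1,\dots,\mathbf r_{i-1}$ and $s_0,\dots,s_{i-1}$. Its wealth $\widehat W_i$ starts at 1 and must stay positive. The *minimax ratio* of a class is

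$$\mathcal R(N,\varepsilon)=\inf_{\text{strategies}}\ \sup\ W_N^*/\widehat W_N,$$

where the supremum is over all side information and all returns with $\varepsilon_i\le\varepsilon$. A strategy is *universal* if its worst-case ratio grows subexponentially with the horizon.

The scaling of the introduction is $N=nT$ and $\varepsilon=n^{-1/2}$, so that $N\varepsilon^2=T$.

### 2.2. The Affine Class

All our negative results concern one class.

DEFINITION 2.2. Fix $d$, $\alpha$, and $L,H>0$. The *affine class* has one stock, $B=[0,1]$, and rules

$$b(\theta,w,s)=a(w,s)+\mathbf A(w,s)\cdot\theta.$$

The side information $s$ specifies the pair of functions $a(\cdot,s),\mathbf A(\cdot,s)$. It ranges over all pairs for which $b$ takes values in $[0,1]$ and condition 3 holds.

This is a linear class of the kind studied by Cross and Barron, with an intercept and with coefficients that may depend on wealth.

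For the lower bounds we take $\varepsilon\le1$ and $1+r_i=(1+\varepsilon)^{\pm1}$. Let $Z_i$ be the wealth of the constant portfolio $1/2$. Write $b=1/2+u$ and $X_i=W_i/Z_i$. Then

$$X_i=X_{i-1}(1+u\,\xi_i),\qquad \xi_i=\frac{r_i}{1+r_i/2}=\pm h,\qquad h=\frac{2\varepsilon}{2+\varepsilon}\in[2\varepsilon/3,\varepsilon].\tag{2.2}$$

Choosing $s_{i-1}$ amounts to choosing a *move*. This is a function $u(\theta,X)$ that is affine and $L$-Lipschitz in $\theta$, has $\alpha$-Hölder constant at most $H$ in $\log X$, and satisfies $|u|\le1/2$.

To check the Hölder condition we use the inequality $\min(\Delta,\ell)\le\Delta^\alpha\ell^{1-\alpha}$, which gives

$$\text{Lipschitz constant}\le\Lambda\ \text{ and oscillation}\le\Lambda\ell\quad\Longrightarrow\quad\text{Hölder constant}\le\Lambda\ell^{1-\alpha}.\tag{2.3}$$

LEMMA 2.1. *Let the signs in (2.2) be independent fair coin tosses, and let each move be determined by the earlier signs. Then every strategy satisfies $\Pr(\widehat W_N>4Z_N)\le1/4$, and $\mathcal R(N,\varepsilon)\ge E\max_\theta X_N(\theta)$.*

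*Proof.* By (2.2), $\widehat W_i/Z_i$ is a positive martingale with mean 1. The first claim is Markov's inequality. For the second, if $W_N^*\le R\,\widehat W_N$ on every path, divide by $Z_N$ and take expectations. □

## 3. FAILURE OF THE WEALTH-WEIGHTED AVERAGE

Spreading capital over the rules according to $\pi$ still yields (1.1) when the rules read their own wealth. This strategy is no longer universal, even if the price merely alternates between two values.

THEOREM 3.1. *Consider the affine class with any $\alpha\in(0,1]$. Let $\varepsilon\le1$, $N\ge2$, $c=\min(L,H,1/2)$, and $\xi_i=(-1)^{i-1}h$. For every probability measure $\pi$ on $\Theta$ there is a side information sequence for which*

$$\frac{W_N^*}{\widehat W_N^\pi}\ge\frac{ch}{4}\left(1+\frac{ch}{2}\right)^{(N-2)/2}.$$

*Proof.* Fix $a\in[0,1]$. On the first two trades use the move $u=c(\theta_1-a)$, so that $X_2=1-c^2h^2(\theta_1-a)^2$. Put $G_i=(1+ch)^{i-2}$, and on trade $i\ge3$ use

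$$u=(-1)^{i-1}c\min(1,X/G_{i-1}).$$

This is a move by (2.3). Rules with $\theta_1=a$ have $X_i=G_i$.

For any rule, the ratio $\omega_i=X_i/G_i\le1$ obeys $\omega_{i+1}=\omega_i(1+ch\omega_i)/(1+ch)$ for $i\ge2$. Hence

$$\frac1{\omega_{i+1}}-1=\left(\frac1{\omega_i}-1\right)\left(1+\frac{ch}{1+ch\omega_i}\right)\ge\left(\frac1{\omega_i}-1\right)\left(1+\frac{ch}2\right).$$

With $\Gamma=ch(1+ch/2)^{(N-2)/2}$, it follows that $\omega_N\le[1+\Gamma^2(\theta_1-a)^2]^{-1}$. The integral of this bound over $a$ is less than $4/\Gamma$. By Fubini's theorem, some $a\in[0,1]$ has $\int\omega_N\,d\pi\le4/\Gamma$. □

## 4. A UNIVERSAL PORTFOLIO UNDER FEEDBACK

### 4.1. Definition and Main Theorem

Assume in this section that $\alpha>1/2$. We divide $\Theta$ into cubes and give each cube an account. The account favors the richer rules in its cube much more sharply than wealth weighting does, and the more sharply the closer together the rules are.

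Let $\mathcal D_j$ be the set of closed dyadic cubes of side $2^{-j}$ in $\Theta$. Each $Q\in\mathcal D_j$ has children $Q_1,\dots,Q_{2^d}\in\mathcal D_{j+1}$. Fix an integer $J\ge0$ and a number $P\ge1$, and set

$$p_j=P\,2^{(j-J)/\alpha},\qquad j\ge J.$$

For a continuous function $y$ on $\Theta$, which will be the log wealth, define numbers $F_Q(y)$ by

$$F_Q(y)=\frac1{p_j}\log\sum_k\exp\{p_jF_{Q_k}(y)\},\qquad Q\in\mathcal D_j,\ j\ge J.\tag{4.1}$$

More precisely, start the recursion from $F_Q=\max_Qy$ at a finite depth, and let that depth tend to infinity.

The weights $q_k=\exp\{p_j(F_{Q_k}-F_Q)\}$ sum to one. Descend from $Q$ by repeatedly choosing a child with these probabilities. The chosen cubes shrink to a random point, whose law we call $\mu_Q$. Thus $\mu_Q=\sum_kq_k\mu_{Q_k}$.

LEMMA 4.1. *The limit defining $F_Q$ exists and satisfies (4.1). For $Q\in\mathcal D_j$,*

$$\max_Qy\le F_Q(y)\le\max_Qy+\frac{2d}{p_j},\qquad\int\bigl(F_Q(y)-y\bigr)\,d\mu_Q\le\frac{2d}{p_j}.\tag{4.2}$$

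*Proof.* The right side of (4.1) is increasing in each $F_{Q_k}$. It exceeds their maximum by an amount between $0$ and $d/p_j$. Also $\sum_{l\ge j}d/p_l\le2d/p_j$. The approximations therefore increase with the depth and obey the first pair of bounds, and (4.1) passes to the limit.

A step of the descent from level $l$ lowers $F$ on average by $p_l^{-1}\sum_kq_k\log(1/q_k)\le d/p_l$. By the first pair of bounds and uniform continuity, $F$ converges uniformly along the descent to the value of $y$ at the limit point. Summing over $l$ gives the last bound. □

The *nested portfolio* divides the initial capital equally among the cubes $Q\in\mathcal D_J$ and makes no transfers between them. On trade $i$ it forms $\mu_Q$ from $y=\log W_{i-1}$, and account $Q$ holds

$$\mathbf b_Q=\int\mathbf b(\theta,W_{i-1}(\theta),s_{i-1})\,d\mu_Q(\theta).\tag{4.3}$$

The combined portfolio lies in $B$. In particular it is long-only when the class is.

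The cost of discrete trading will be expressed through

$$\varphi(x)=\sup_{g\ge0}\,[\log(1+xg^\alpha)-g].$$

If $\alpha<1$ then $\varphi(x)\le x^{1/(1-\alpha)}$, since $xg^\alpha>g$ only when $g<x^{1/(1-\alpha)}$. If $\alpha=1$ then $\varphi(x)=0$ for $x\le1$.

The next lemma says that each account nearly keeps pace with its $F_Q$.

LEMMA 4.2. *Let $\kappa=L2^{-J}+H(2d/P)^\alpha$ and $C_0=22\cdot2^d/(1-2^{1/\alpha-2})$. For each $Q\in\mathcal D_J$ and each trade $i$,*

$$F_Q(\log W_i)-F_Q(\log W_{i-1})\le\log(1+\mathbf b_Q\cdot\mathbf r_i)+C_0P\kappa^2\varepsilon_i^2+\varphi(H\varepsilon_i).$$

*Proof.* See Appendix A.1.

THEOREM 4.1. *Let the feedback conditions hold with $1/2<\alpha\le1$, and let $V>0$ be given. There are $J$ and $P$ for which the nested portfolio satisfies*

$$\frac{W_N^*}{\widehat W_N}\le C\Bigl[1+L^2V\,(1+H^2V)^{1/(2\alpha-1)}\Bigr]^{d/2}\exp\Bigl\{\sum_{i=1}^N\varphi(H\varepsilon_i)\Bigr\}\tag{4.4}$$

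*for every $N$, all side information, and all returns with $V_N\le V$. The constant $C$ depends only on $d$ and $\alpha$.*

*Proof.* Take $P=(1+H^2V)^{1/(2\alpha-1)}$, and let $J\ge0$ be least with $4^J\ge L^2PV$. Then

$$P\kappa^2V\le2L^2PV4^{-J}+8d^2H^2VP^{1-2\alpha}\le2+8d^2.$$

Let $Q\in\mathcal D_J$ contain a best rule. By (4.2), $F_Q(\log W_N)\ge\log W_N^*$ and $F_Q(\log W_0)\le2d$. Account $Q$ starts with capital $2^{-dJ}$, so summing Lemma 4.2 over $i$ gives

$$\log\frac{W_N^*}{\widehat W_N}\le dJ\log2+2d+C_0(2+8d^2)+\sum_i\varphi(H\varepsilon_i).$$

Finally, $4^J\le4(1+L^2PV)$. □

### 4.2. Special Cases

If $H=0$, the bound is $C(1+L^2V)^{d/2}$. Under the investment conditions of Cross and Barron we have $V_N=O(N)$, so their $O(N^d)$ becomes $O(N^{d/2})$. Their convex compact parameter set is handled by enclosing it in a cube and composing the rules with the projection onto it.

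If $\alpha=1$ and $H\varepsilon_i\le1$, the exponential factor in (4.4) equals one and the bound is $O((1+V)^d)$. This holds in particular on the paths of Theorem 3.1 when $H\varepsilon\le1$.

If $1/2<\alpha<1$, the sum in (4.4) is at most $H^2V(H\max_i\varepsilon_i)^{(2\alpha-1)/(1-\alpha)}$. It vanishes as trading becomes continuous with bounded realized variance.

If $V$ is unknown, give capital $1/((k+1)(k+2))$ to the portfolio tuned to $V=2^k$, for each $k\ge0$. Then (4.4) holds at all dates with $V=\max(1,2V_N)$ and an extra factor $O(\log^2(2+V_N))$.

## 5. LOWER BOUNDS

### 5.1. The Exponent

No strategy improves the exponent of Theorem 4.1. This is already so for an ordinary random walk, with constant probability.

THEOREM 5.1. *Consider the affine class with $1/2<\alpha\le1$. Let $0<\varepsilon\le N^{\alpha-1}$ and $V=N\varepsilon^2$, and let the signs in (2.2) be fair coin tosses. The side information can be chosen as a function of past prices so that every strategy has*

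$$\Pr\left(\frac{W_N^*}{\widehat W_N}\ge c_1(1+V)^{\alpha d/(2\alpha-1)}\right)\ge\frac14,$$

*where $c_1>0$ depends only on $d,\alpha,L,H$.*

*Proof.* See Appendix A.2.

The proof stages a tournament. Two halves of a parameter interval take opposite positions until one half has nearly doubled its wealth, and the winning half is then split again. The obstacle is that an affine function of $\theta$ cannot be equal to two different constants on two intervals. We overcome it by first making wealth vary linearly with $\theta$, so that a rule's wealth and parameter together reveal its side.

COROLLARY 5.1. *For the affine class, suppose either that $1/2<\alpha<1$ and $\varepsilon\le N^{\alpha-1}$, or that $\alpha=1$ and $\varepsilon\le\min(1,1/H)$. Then*

$$\mathcal R(N,\varepsilon)\asymp(1+N\varepsilon^2)^{\alpha d/(2\alpha-1)},$$

*with constants depending only on $d,\alpha,L,H$. The upper bound holds for every class satisfying the feedback conditions.*

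*Proof.* The sum in (4.4) is at most $H^{1/(1-\alpha)}$ in the first case and is zero in the second. Combine Theorems 4.1 and 5.1. □

This proves (1.2). The requirement on $n$ is $n\ge T^{(2-2\alpha)/(2\alpha-1)}$ when $\alpha<1$, and $n\ge\max(1,H^2)$ when $\alpha=1$. Since Theorem 4.1 gives $O(T^{d/2})$ for $H=0$ with any side information, the larger exponent is due to feedback alone.

### 5.2. The Threshold

The exponential factor in (4.4) is also necessary.

THEOREM 5.2. *Consider the affine class with $0<\alpha<1$. There is $\varepsilon_0=\varepsilon_0(\alpha,L,H)>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $N\ge1$,*

$$\frac{N-1}{9}\left(\frac{H\varepsilon}{6}\right)^{1/(1-\alpha)}\le\log\mathcal R(N,\varepsilon)\le N(H\varepsilon)^{1/(1-\alpha)}+d\log(1+LN\varepsilon)+1.$$

*The upper bound holds for every class satisfying the feedback conditions with this $\alpha$.*

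*Proof.* For the upper bound, cut $\Theta$ into $k^d$ equal cubes, where $k=\max(1,\lceil LN\varepsilon\rceil)$. Give each cube an equal account that copies its currently richest rule. By (2.1), a rule trailing that leader by $g$ in log wealth is ahead of it one trade later by at most

$$-g+\log\bigl(1+\varepsilon(L/k+Hg^\alpha)\bigr)\le\varepsilon L/k+\varphi(H\varepsilon).$$

This bounds the account's loss against the cube's maximum log wealth on each trade. Sum over the trades and add $d\log k$.

For the lower bound, let $c=\min(L,1/2)$ and $z=\frac13(Hh/4)^{1/(1-\alpha)}$. Choose $\varepsilon_0\le1$ so that $z\le ch/4$ whenever $\varepsilon\le\varepsilon_0$. We maintain a number $x_i$ such that the values $X_i(\theta)$ cover $[x_i(1-z),x_i(1+z)]$. The first move $u=c\theta_1$ achieves this with $x_1=1+c\xi_1/2$.

Given $x=x_i$, use

$$u=\frac2h\left(1-\frac{x}{\bar X}\right),$$

where $\bar X$ is $X$ clipped to $[x(1-z),x(1+z)]$. Then $|u|\le4z/h\le1/2$. The Lipschitz constant in $\log X$ is at most $4/h$, and $\log\bar X$ ranges over an interval of length at most $3z$. By (2.3) the Hölder constant is at most $(4/h)(3z)^{1-\alpha}=H$, so $u$ is a move.

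On the covered interval this move multiplies $X-x$ by $1+2\xi/h$, which is $3$ or $-1$. In the first case the new values cover $[x(1-3z),x(1+3z)]$, and we may take $x_{i+1}=x(1+z)$. In the second we take $x_{i+1}=x$. Lemma 2.1 now gives

$$\mathcal R(N,\varepsilon)\ge Ex_N=(1+z/2)^{N-1}.$$

Use $\log(1+z/2)\ge z/3$ and $h\ge2\varepsilon/3$. □

With $N=nT$ and $\varepsilon=n^{-1/2}\le\varepsilon_0$, the upper and lower limits of $T^{-1}\log\mathcal R$ as $T\to\infty$ are both of order $n^{(1-2\alpha)/(2-2\alpha)}$. At $\alpha=1/2$ a fixed amount of growth is lost however often one trades. Below $1/2$ the loss increases without bound in $n$.

The same construction works for $\alpha=1$ and $6/H\le\varepsilon\le1$, with $z=ch/4$, because then $4/h\le H$. Thus some restriction on $H\varepsilon$ is needed in the Lipschitz case too.

## 6. CONCLUSION

Polynomial tracking of a parameterized target class survives feedback from the rules' own wealth, provided that the feedback has Hölder exponent above $1/2$ and trading is sufficiently frequent. In the worst case the exponent rises from $d/2$ to exactly $\alpha d/(2\alpha-1)$, and wealth-weighted averaging has to be replaced. At exponent $1/2$ and below there are classes whose growth rate no strategy can match, however frequent the trading.

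These are worst-case results, and a particular family of insurance rules may be easier to track. The nested portfolio is defined on an infinite tree, and we do not claim for it the computational efficiency that Cross and Barron obtain without feedback. We have not determined whether an unknown horizon forces a logarithmic factor. Nor have we treated rules that read more of their own history, such as their running maximum.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 4.2

Fix the trade. Write $y=\log W_{i-1}$, $y^+=\log W_i$, $\mathbf r=\mathbf r_i$, and $\varepsilon=\varepsilon_i$, and let $\mathbf b(\theta)$ be the portfolio held by rule $\theta$. Define $\mathbf b_Q$ by (4.3) at every level $j\ge J$, so that $\mathbf b_Q=\sum_kq_k\mathbf b_{Q_k}$. Put

$$e_Q=F_Q(y^+)-F_Q(y)-\log(1+\mathbf b_Q\cdot\mathbf r),\qquad E_j=\max_{Q\in\mathcal D_j}e_Q,$$

$$\kappa_j=L2^{-j}+H(2d/p_j)^\alpha=2^{J-j}\kappa,\qquad\lambda_j=p_j\kappa_j\varepsilon.$$

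We must bound $E_J$. We derive a direct bound on each $E_j$ and a recursive one, and then combine them.

*The direct bound.* Let $Q\in\mathcal D_j$, and let $g(\theta)=F_Q(y)-y(\theta)$, which is nonnegative on $Q$. For $\theta,\bar\theta\in Q$ we have $|y(\theta)-y(\bar\theta)|^\alpha\le g(\theta)^\alpha+g(\bar\theta)^\alpha$. Integrate condition 3 over $\bar\theta$ with respect to $\mu_Q$. Jensen's inequality and (4.2) give

$$\|\mathbf b(\theta)-\mathbf b_Q\|_1\le\kappa_j+Hg(\theta)^\alpha,\qquad\theta\in Q.\tag{A.1}$$

By (2.1),

$$y^+(\theta)-F_Q(y)-\log(1+\mathbf b_Q\cdot\mathbf r)\le-g(\theta)+\log\bigl(1+\varepsilon\kappa_j+\varepsilon Hg(\theta)^\alpha\bigr)\le\varepsilon\kappa_j+\varphi(H\varepsilon).$$

Maximize over $\theta\in Q$ and apply (4.2) to $y^+$. This yields

$$E_j\le\frac{2d+\lambda_j}{p_j}+\varphi(H\varepsilon).\tag{A.2}$$

*The recursive bound.* Suppose that $\lambda_j\le1/2$. Let $\ell_k=\log(1/q_k)=p_j(F_Q(y)-F_{Q_k}(y))$. By (4.2) and $p_{j+1}\ge2p_j$, we have $\int g\,d\mu_{Q_k}\le(\ell_k+d)/p_j$. Integrating (A.1) with respect to $\mu_{Q_k}$ and using $\ell_k^\alpha\le1+\ell_k$ gives

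$$\|\mathbf b_{Q_k}-\mathbf b_Q\|_1\le\kappa_j+H\left(\frac{\ell_k+d}{p_j}\right)^\alpha\le(3+\ell_k)\kappa_j.$$

Define $\zeta_k$ by $1+\zeta_k=(1+\mathbf b_{Q_k}\cdot\mathbf r)/(1+\mathbf b_Q\cdot\mathbf r)$. Then $\sum_kq_k\zeta_k=0$ and $p_j|\zeta_k|\le\lambda_j(3+\ell_k)$. From (4.1),

$$e^{p_je_Q}=\sum_kq_k\,e^{p_je_{Q_k}}(1+\zeta_k)^{p_j}\le e^{p_jE_{j+1}}\sum_kq_ke^{p_j\zeta_k}.$$

Since $e^x\le1+x+\frac12x^2e^{|x|}$,

$$\sum_kq_ke^{p_j\zeta_k}\le1+\frac{\lambda_j^2}2\sum_k(3+\ell_k)^2e^{(3-\ell_k)/2}\le1+22\cdot2^d\lambda_j^2.$$

The last step holds because $(3+\ell)^2e^{(3-\ell)/2}$ has maximum $16e<44$ over $\ell\ge0$. Therefore

$$E_j\le E_{j+1}+22\cdot2^d\lambda_j^2/p_j\qquad\text{if }\lambda_j\le1/2.\tag{A.3}$$

*Combining the bounds.* Apply (A.3) for $j=J,J+1,\dots$ until the first $j$ with $\lambda_j>1/2$. At that level apply (A.2), noting that $2d+\lambda_j\le(8d+2)\lambda_j^2\le22\cdot2^d\lambda_j^2$. If there is no such level, apply (A.2) at a level tending to infinity, where its first term tends to zero. In both cases

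$$E_J\le22\cdot2^d\sum_{j\ge J}\frac{\lambda_j^2}{p_j}+\varphi(H\varepsilon).$$

Finally, $\lambda_j^2/p_j=P\kappa^2\varepsilon^2\,2^{-(j-J)(2-1/\alpha)}$. This series converges because $\alpha>1/2$, and its sum gives the lemma. □

### A.2. Proof of Theorem 5.1

Let $c=\min(1,L,H)/500$. For an integer $J\ge1$, to be chosen at the end, set

$$\tau_0=\tfrac14\,2^{-J(1-\alpha)/\alpha},\qquad\gamma_k=(J-k+2)^{-2},\quad k=1,\dots,J.$$

Then $\gamma_k\le1/4$ and $\prod_k(1-\gamma_k)\ge1/2$. Assume for now that

$$h\le4\tau_0.\tag{A.4}$$

We describe moves for an infinite sequence of tosses, and later truncate at $N$.

The coordinates of $\theta$ are treated one at a time. When a coordinate is begun, the earlier ones have been fixed at selected values. The rules having those values share a common relative wealth $x$, since no move has yet involved the other coordinates. We follow only these rules, and write $t\in[0,1]$ for the current coordinate.

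*Step 1: Tilting the wealth.* Use $u=ctx/\bar X$, where $\bar X$ is $X$ clipped to $[x/2,2x]$. Its size, its Lipschitz constant in $t$, and its Hölder constant are each at most $2c$, so it is a move. It keeps the wealth in the form

$$X=x(1+\tau t),\tag{A.5}$$

where $\tau$ starts at zero and changes by $c\xi$ on each trade.

Stop when $|\tau|\ge\tau_0$. By (A.4), $|\tau|\le2\tau_0\le1/2$ at that time. Since $\tau^2$ gains $c^2h^2$ per trade in conditional mean, the expected number of trades is at most $1/(4c^2h^2)$. The slope $\tau$ now stays fixed until the coordinate is finished.

*Step 2: The contests.* We hold contests $k=1,\dots,J$. At the start of contest $k$, (A.5) holds for $t$ in an interval $I$ of length $D$, with $I=[0,1]$ for $k=1$. Write $\gamma=\gamma_k$. Remove the open middle fraction $\gamma$ of $I$, leaving intervals $I^-$ and $I^+$. One of these will be the next $I$, so that always $D\ge2^{-k}$.

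Put $\rho=|\tau|D\le1/2$. The choice of $\tau_0$ and (A.4) give

$$|\tau|\rho^{\alpha-1}=|\tau|^\alpha D^{\alpha-1}\le(4\tau_0)^\alpha2^{J(1-\alpha)}=1,\qquad h\rho^{\alpha-1}\le4.\tag{A.6}$$

During the contest we maintain

$$X=x(1\pm z)(1+\tau t)\quad\text{for }t\in I^\pm.\tag{A.7}$$

Here $z$ starts at zero and changes by $\sigma\xi$ on each trade, where

$$R=\rho+|z|,\qquad\sigma=c\gamma(1-z^2)R^\alpha.$$

The contest ends when $|z|\ge1-\gamma$. By (A.6) and $R\le3/2$, the step $h\sigma$ is at most $4cR$ and at most $c(1-|z|)$. Thus neither $R$ nor $1-|z|$ changes by more than half its value along a step. In particular $1-|z|\ge\gamma/2$ throughout.

To maintain (A.7), the rules in $I^\pm$ must take the positions

$$u^\pm=\pm\frac{\sigma}{1\pm z}=\pm c\gamma(1\mp z)R^\alpha.$$

These satisfy $|u^\pm|\le c$ and $u^+-u^-=2c\gamma R^\alpha$.

*Step 3: Realizing the positions by a move.* Suppose first that $|z|\le\gamma\rho/9$. Values of $\log(1+\tau t)$ on $I^+$ and on $I^-$ differ by at least $2\gamma\rho/3$, while

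$$\left|\log\frac{1+z}{1-z}\right|\le3|z|\le\gamma\rho/3.$$

The ranges of $\log X$ on $I^+$ and $I^-$ are therefore intervals at distance at least $\gamma\rho/3$. Let $u$ depend on $X$ alone: equal to $u^\pm$ on these ranges, linear in $\log X$ between them, and constant beyond them. Its Hölder constant is at most

$$\frac{2c\gamma(2\rho)^\alpha}{(\gamma\rho/3)^\alpha}\le12c,$$

so it is a move.

Suppose next that $|z|>\gamma\rho/9$, so that $\gamma R\le10|z|$. Let $X_{\min}$ and $X_{\max}$ be the extreme values in (A.7), and let $\bar X$ be $X$ clipped to $[X_{\min},X_{\max}]$. Use

$$u=\frac\sigma z\left(1-\frac{x(1+\tau t)}{\bar X}\right).$$

This is affine in $t$. By (A.7) it gives the rules in $I^\pm$ the positions $u^\pm$.

We check the remaining requirements for all $t\in[0,1]$ and $X>0$. We have $|\sigma/z|\le10c(1-z^2)R^{\alpha-1}$ and $X_{\min}\ge x(1-|z|)/2$. Hence

$$\left|\frac\sigma z\right|\frac{x}{X_{\min}}\le40cR^{\alpha-1}.$$

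By (A.6), the Lipschitz constant of $u$ in $t$ is at most $40c$. Its Lipschitz constant in $\log X$ is at most $\Lambda=60cR^{\alpha-1}$. Its oscillation in $X$ is at most

$$\Lambda\left(1-\frac{X_{\min}}{X_{\max}}\right)\le\Lambda\left[\left(1-\frac{1-|z|}{1+|z|}\right)+\left(1-\frac{\min_I(1+\tau t)}{\max_I(1+\tau t)}\right)\right]\le2R\Lambda.$$

By (2.3), its Hölder constant is at most $\Lambda(2R)^{1-\alpha}\le120c$. Comparing with a point where $u=u^+$ gives $|u|\le c+40c+2R\Lambda\le221c<1/2$. So $u$ is a move in this case also.

*Step 4: The duration of a contest.* Define $f$ on $(-1,1)$ by

$$f(0)=f'(0)=0,\qquad f''(z)=(1-|z|)^{-2}(\rho+|z|)^{-2\alpha}.$$

By the step bounds in Step 2, $f''$ is at least $(2/3)^4f''(z)\ge f''(z)/6$ on $[z-h\sigma,z+h\sigma]$. The conditional mean increase of $f$ on each trade is therefore at least

$$h^2\sigma^2f''(z)/12\ge c^2\gamma^2h^2/12.$$

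On the other hand, throughout the contest,

$$0\le f(z)\le\int_0^{|z|}\frac{dv}{(1-v)(\rho+v)^{2\alpha}}\le\frac{2\rho^{1-2\alpha}}{\gamma(2\alpha-1)}.$$

Apply optional stopping at bounded times, followed by monotone convergence. Given the past, the expected length of the contest is at most

$$\frac{24\,\rho^{1-2\alpha}}{(2\alpha-1)c^2\gamma^3h^2}.$$

In contest $k$ we have $\rho\ge\tau_02^{-k}=2^{J-k-2}\,2^{-J/\alpha}$ and $\gamma^{-3}=(J-k+2)^6$. The series $\sum_{l\ge0}(l+2)^62^{-l(2\alpha-1)}$ converges. Including the tilts, the expected number of trades for all $d$ coordinates is thus at most

$$K\,2^{J(2\alpha-1)/\alpha}/h^2,\tag{A.8}$$

where $K\ge1$ depends only on $d,\alpha,L,H$.

*Step 5: The gain.* At the end of a contest, keep $I^+$ if $z>0$ and $I^-$ otherwise. On the retained interval (A.5) holds again, with $x$ multiplied by $1+|z|\ge2(1-\gamma_k)$. The $J$ contests together multiply $x$ by at least $2^{J-1}$.

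Now fix $t$ at the left endpoint of the last interval, where $1+\tau t\ge1/2$, and begin the next coordinate. After the last coordinate use $u=0$. From then on

$$\max_\theta X(\theta)\ge2^{d(J-2)}.$$

*Step 6: The choice of $J$.* Let $J$ be the largest integer with

$$5K\,2^{J(2\alpha-1)/\alpha}\le V,$$

and suppose that $J\ge1$. The hypothesis $\varepsilon\le N^{\alpha-1}$ gives $V\le N^{2\alpha-1}$, and hence $2^{J/\alpha}\le N$. Therefore $4\tau_0\ge N^{\alpha-1}\ge\varepsilon\ge h$, which verifies (A.4).

Since $h\ge2\varepsilon/3$, the quantity (A.8) is less than $N/2$. By Markov's inequality the construction finishes within $N$ trades with probability at least $1/2$. By Lemma 2.1, with probability at least $1/4$ it finishes and also $\widehat W_N\le4Z_N$. On this event

$$\frac{W_N^*}{\widehat W_N}\ge\frac{2^{d(J-2)}}4\ge\frac{1}{4\cdot8^d}\left(\frac V{5K}\right)^{\alpha d/(2\alpha-1)}.$$

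As $V\ge1$ here, this is the required bound.

If $J<1$, then $V\le10K$. Taking $u=0$ throughout gives a ratio of at least $1/4$ with probability at least $3/4$, which suffices after reducing $c_1$. □
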